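\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Regression on Directed Networks:\\ A Sharp Threshold for Estimation from One Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression with peer effects can be carried out at the parametric rate from one sample of the responses, at any fixed strength of interaction, provided that influence is mutual. Symmetry of the network makes the responses an Ising model, and the existing theory depends on this. We develop the theory for directed networks. The sample is one snapshot of the logit response dynamics in its steady state. In general there is no usable formula for its likelihood or its conditional probabilities, and maximum pseudolikelihood is inconsistent. For nonnegative networks with row and column sums at most one, we show that the problem has a phase transition at interaction strength $\beta=1$. Below it, a polynomial-time algorithm estimates the $d$ coefficients and $\beta$ to within $O(\sqrt{d/n})$, under the usual lower bound on the Frobenius norm of the network. For every $\beta>1$ there are networks on which no estimator of a single coefficient has error below $n^{-1/6-o(1)}$, even if $\beta$ is known. Undirected networks have no such transition. We also show that, for any known $\beta$, the coefficients remain consistently estimable for most values of the intercept. Identification rests on a new correlation inequality for differences of logistic curves. The lower bound rests on a network that amplifies its own noise until the noise imitates a covariate effect.
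\end{abstract}

\section{Introduction}\label{sec:intro}

Logistic regression relates responses $y_1,\dots,y_n\in\{\pm1\}$ to covariates $\vec x_1,\dots,\vec x_n\in\R^d$ through a coefficient vector $\theta$. Two versions of it are well understood.
\begin{itemize}
\item In the \emph{classical} model the responses are independent, and $\E[y_i]=\tanh(\theta^\top\vec x_i)$.
\item In the \emph{networked} model of Daskalakis, Dikkala and Panageas~\cite{DDP19} there are a known matrix $A$ and an unknown strength $\beta$, and
\begin{equation}\label{eq:cond}
\E[y_i\mid \vec y_{-i}]=\tanh\Big(\theta^\top\vec x_i+\beta\sum_{j}A_{ij}y_j\Big).
\end{equation}
\end{itemize}
The main result of \cite{DDP19} on \eqref{eq:cond} is that dependence does not change the rate. If $A$ has bounded row sums and $\norm A_F^2=\Omega(n)$, one draw of $\vec y$ determines $(\theta,\beta)$ to within $O_d(1/\sqrt n)$, for $\beta$ in any bounded range.

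That result requires $A$ to be symmetric, and so does the model. By the equation for $i$, the conditional log odds ratio of $(y_i,y_j)$ is $4\beta A_{ij}$. By the equation for $j$, it is $4\beta A_{ji}$. When these differ, no joint distribution satisfies \eqref{eq:cond}. Yet many of the networks that motivate the model are directed. In the AddHealth study, the leading example in \cite{DDP19}, each student nominates friends who need not return the nomination. Followers on a social platform and sites along a river are further examples. We ask whether one sample still suffices when influence has a direction.

\subsection{Modeling Directed Dependence}

We keep the rule \eqref{eq:cond} and read it as a description of behavior, as in the logit response dynamics of Blume~\cite{Blume}.
\begin{itemize}
\item In \emph{logistic regression on a directed network}, each individual $i$ has an independent Poisson clock of rate one. When it rings, $y_i$ is redrawn from $\{\pm1\}$ with mean $\tanh(\theta^\top\vec x_i+\beta\sum_jA_{ij}y_j)$. This chain has a unique stationary law $\pi_{\theta,\beta}$. We observe $A$, the covariates, and \emph{one} vector $\vec y\sim\pi_{\theta,\beta}$.
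\item Interpretation: people revise their choices from time to time in view of those whom they follow, and they are surveyed once. The survey does not record what anyone saw at the last revision.
\item Remark: for symmetric $A$ the chain is the Glauber dynamics of an Ising model, and $\pi_{\theta,\beta}$ is exactly the model \eqref{eq:cond}. For other $A$ and $\beta\neq0$ the chain is not reversible.
\end{itemize}

Call $A$ \emph{admissible} if it has zero diagonal, nonnegative entries, and all row and column sums at most $1$. For symmetric nonnegative matrices this is the normalization of \cite{DDP19}. We prove three results on admissible networks, under the conditions in Table~\ref{table}.
\begin{itemize}
\item \textbf{For $0\le\beta<1$ the parametric rate survives} (Theorem~\ref{thm:main}). Both $\theta$ and $\beta$ can be estimated to within $O(\sqrt{d/n})$ in polynomial time. The covariates are deterministic and may be aligned with the network in any way.
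\item \textbf{For every $\beta>1$ it fails} (Theorem~\ref{thm:lower}). In the worst case every estimator has error at least $n^{-1/6}/(2\log^3n)$, even when $d=1$ and $\beta$ is known. The exponent of the minimax rate therefore drops from $1/2$ to at most $1/6$ as $\beta$ crosses $1$.
\item \textbf{For every known $\beta\ge0$, consistency survives at most intercepts} (Theorem~\ref{thm:all}). Averaged over the intercept, the error in $\theta$ is $O(1/\log n)$.
\end{itemize}
Thus the validity of the parametric rate at all temperatures, a central feature of the undirected theory, depends on reciprocity. We do not determine the exact rate for $\beta\ge1$, nor whether an unknown $\beta>1$ can always be estimated consistently.

\paragraph{Proof Overview:} Stationarity says that $\E[Lf]=0$ for every function $f$, where $L$ is the generator. For $\beta<1$ these equations concentrate. The difficulty is to show that they have no distant approximate solution, since there is no convex loss behind them. We use linear functions $f$ to match the mean response of each individual, and one quadratic function to find $\beta$. The quadratic equation has one term from the people whom $i$ follows, which has the right sign, and one from the followers of $i$, which may have the wrong sign. We prove that for $\beta\le1$ the second term cancels at most $99\%$ of the first, whatever the covariates are.

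For $\beta>1$ we build a chain of $O(\log n)$ groups, each following the one before. A chance fluctuation in the first group grows as it travels down the chain. We choose the covariate so that its permanent effect has the same profile as such a passing wave. Two observations would show that the wave is moving, but one cannot. The third result shows that large waves require a large response to the intercept, which monotonicity permits only for few intercepts.

\paragraph{Other Related Work:} The pseudolikelihood analysis of one sample on a general graph goes back to Chatterjee~\cite{Cha07} and was continued in \cite{BM18,GM20}. The regression result of \cite{DDP19} has been extended to general function classes and small $\norm A_F$ \cite{DDDGK21}, to sparse coefficients \cite{MNHBM}, and to higher-order interactions \cite{DDP20,MB26}. All these works concern Gibbs measures and use their explicit conditional probabilities. In econometrics, directed networks appear in the linear model of \cite{BDF09}, and \cite{Leung} studies inference for discrete choice on one network.

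Defining a joint law by running a Gibbs sampler on incompatible conditionals is the idea behind dependency networks \cite{HCMRK}. Estimating equations of the form $Lf=0$ are due to Hansen and Scheinkman~\cite{HS95} and Baddeley~\cite{Bad00}. The closest work on our model is that of Dettmer, Nguyen and Berg~\cite{DNB16}, who infer asymmetric couplings from many independent snapshots using mean-field expansions. We know of no earlier rate or lower bound for a single snapshot on a general directed network. Amplification of noise along a flow is known in physics as a noise-sustained structure \cite{Dei85}. Theorem~\ref{thm:all} was suggested by Hirsch's theorem that cooperative differential equations have no attracting cycles \cite{Hir85}.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be the $n\times d$ matrix with rows $\vec x_i^\top$. We assume that it has rank $d$, and write $\Pi$ for the orthogonal projection onto its column space. For a parameter $p=(\theta,\beta)$ put
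\[
m_i(\vec y)=\sum_jA_{ij}y_j,\qquad u_i^p=\theta^\top\vec x_i+\beta m_i,\qquad t_i^p=\tanh u_i^p,\qquad r_i^p=y_i-t_i^p .
\]
For $f:\{\pm1\}^n\to\R$ let $\partial_if(\vec y)=\frac12\big(f(\vec y_{-i},+1)-f(\vec y_{-i},-1)\big)$. Let $\osc(f)\in\R^n$ have entries $\osc_i(f)=\max_{\vec y}|\partial_if(\vec y)|$. The generator of the dynamics is $L_pf=-\langle\vec r^p,\partial f\rangle$. Writing $\E_p$ for expectation under $\pi_p$, stationarity reads
\begin{equation}\label{eq:stat}
\E_p\langle\vec r^p,\partial f\rangle=0\qquad\text{for every }f .
\end{equation}
In particular $\E_py_i=\E_pt_i^p$. The kernel $P_p=I+L_p/n$ updates one uniformly random individual and also has stationary law $\pi_p$.

We set $\Theta=\{\theta:\norm{X\theta}_\infty\le M\}$ and $\cP=\Theta\times[0,B]$. For $p=(\theta_p,\beta_p)$ and $q=(\theta_q,\beta_q)$ let
\[
\dist(p,q)=\frac{\norm{X(\theta_p-\theta_q)}_2}{\sqrt n}+|\beta_p-\beta_q|,\qquad
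\eta_i(p,q)=|\vec x_i^\top(\theta_p-\theta_q)|+|\beta_p-\beta_q| .
\]
Then $|t_i^p-t_i^q|\le\eta_i(p,q)$ and $\norm{\eta(p,q)}_1\le\sqrt n\norm{\eta(p,q)}_2\le n\dist(p,q)$. The letters $c,C$ denote positive constants that depend only on the quantities fixed in the theorem being proved.

\begin{table}[ht]
\centering
\caption{The settings of the three theorems. In each of them $A$ is admissible.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
 & \textbf{Theorem~\ref{thm:main}} & \textbf{Theorem~\ref{thm:lower}} & \textbf{Theorem~\ref{thm:all}}\\ \hline
$\beta$ & unknown, in $[0,B]$, $B<1$ & known, any $\beta>1$ & known, any $\beta\ge0$\\ \hline
$\theta$ & $\norm{X\theta}_\infty\le M$ & $d=1$, $\theta\in[0,1]$ & $\norm{X\theta}_\infty\le M$\\ \hline
$X$ & rank $d$ & bounded, $\norm X_2^2\ge cn$ & bounded, $X^\top X\succeq\lambda nI$\\ \hline
$\norm A_F^2$ & at least $\kappa n$ & at least $n/2$ & no condition\\ \hline
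Error & $O(\sqrt{d/n})$ & at least $n^{-1/6-o(1)}$ & $O(1/\log n)$ on average\\ \hline
\end{tabular}
\end{table}

\subsection{Some Useful Lemmas}

A function on $\{\pm1\}^n$ is \emph{increasing} if it is nondecreasing in each coordinate.

\begin{lemma}[Harris~\cite{Har77}; see {\cite[Section II.2]{Lig85}}]\label{lem:harris}
If $\beta\ge0$ and $A$ is nonnegative, then $e^{tL_p}$ maps increasing functions to increasing functions, and any two increasing functions have nonnegative covariance under $\pi_p$.
\end{lemma}

\begin{lemma}[Dudley's bound; see {\cite[Section 8.1]{Ver18}}]\label{lem:dudley}
Let $(W_s)$ be a centered continuous process indexed by a set of diameter at most $R$ in a $k$-dimensional normed space. Suppose that $\E e^{\lambda(W_s-W_{s'})}\le e^{\lambda^2K^2\norm{s-s'}^2}$ for all $\lambda,s,s'$. Then with probability at least $1-\delta$,
$\sup_{s,s'}|W_s-W_{s'}|\le C_0KR\sqrt{k+\log(2/\delta)}$, where $C_0$ is universal.
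\end{lemma}

The next lemma is Dobrushin's contraction argument in dynamic form; compare \cite[Section I.3]{Lig85} and \cite{CCR21}. We give the proof because the versions for Gibbs measures do not apply.

\begin{lemma}[Contraction]\label{lem:contract}
Let $A$ be admissible. For any $\beta_p\ge0$ we have $\norm{\osc(e^{tL_p}f)}_\infty\le e^{\beta_p t}\norm{\osc f}_\infty$. If $B<1$, $p,q\in\cP$, $\eta=\eta(p,q)$ and $\gamma=1-(1-B)/n$, then
\begin{enumerate}
\item[(a)] $|P_p^kf(\vec y)-\E_pf|\le2\gamma^k\norm{\osc f}_1$ for all $\vec y$ and $k$;
\item[(b)] $(1-B)\,|\E_qf-\E_pf|\le\min\{\norm\eta_\infty\norm{\osc f}_1,\ \norm\eta_1\norm{\osc f}_\infty\}$;
\item[(c)] $\E_pe^{\lambda(f-\E_pf)}\le\exp\big(20\lambda^2\norm{\osc f}_2^2/(1-B)\big)$ for all $\lambda\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two states that differ only at $j$ and couple their updates optimally. An update of $j$ removes the disagreement. An update of $i\ne j$ creates one at $i$ with probability at most $\beta_pA_{ij}$. Hence, entrywise,
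\[
\osc(P_pf)\le\Big(\big(1-\tfrac1n\big)I+\tfrac{\beta_p}nA^\top\Big)\osc(f).
\]
The matrix $A^\top$ has norm at most $1$ on $\ell_1$ and $\ell_\infty$, and so on $\ell_2$. The first claim follows from $e^{tL_p}=e^{nt(P_p-I)}$. For $\beta_p\le B$, all three norms of $\osc(P_p^kf)$ contract by $\gamma^k$, which gives (a). For (b), combine
\[
\E_qf-\E_pf=\sum_{k\ge0}\E_q\big[(P_q-P_p)P_p^kf\big]\quad\text{with}\quad|(P_q-P_p)F|\le\tfrac1n\langle\eta,\osc F\rangle .
\]

For (c) we may take $\lambda>0$. Obtain $f'$ from $f$ by fixing to $+1$ every coordinate with $\lambda\osc_i(f)>1$. Then $|f-f'|\le2\lambda\norm{\osc f}_2^2$, so passing to $f'$ costs a factor $\exp(4\lambda^2\norm{\osc f}_2^2)$. Let $(Y_k)_{k\le0}$ be the stationary chain with kernel $P_p$. By (a), $f'(Y_0)-\E_pf'$ is the sum over $k\ge0$ of the martingale differences $P_p^kf'(Y_{-k})-P_p^{k+1}f'(Y_{-k-1})$. The $k$-th of these is at most $4/\lambda$ in absolute value and has conditional variance at most $\frac4n\gamma^{2k}\norm{\osc f}_2^2$. Now use $e^z\le1+z+4z^2$ for $|z|\le4$, and $\sum_k\gamma^{2k}\le n/(1-B)$.
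\end{proof}

\section{Logistic Regression below the Threshold}\label{sec:below}

\subsection{Our Result}

\begin{theorem}[The parametric rate for $\beta<1$]\label{thm:main}
Fix $B<1$, $M>0$ and $\kappa>0$. Let $A$ be admissible with $\norm A_F^2\ge\kappa n$, and let $p_0=(\theta_0,\beta_0)\in\cP$. Given $A$, $X$, $\delta\in(0,1)$ and one sample $\vec y\sim\pi_{p_0}$, Algorithm~\ref{alg} returns $(\hat\theta,\hat\beta)$ such that, with probability at least $1-\delta$,
\[
\frac1n\norm{X(\hat\theta-\theta_0)}_2^2+(\hat\beta-\beta_0)^2\le C(B,M,\kappa)\,\frac{d+\log(1/\delta)}n .
\]
Its running time is polynomial in the size of the input and in $\log(1/\delta)$.
\end{theorem}

When the smallest eigenvalue of $X^\top X/n$ is bounded below, this gives $\|\hat\theta-\theta_0\|_2=O(\sqrt{d/n})$, the rate of classical logistic regression.

\begin{remark}[Failure of pseudolikelihood]
Take the directed cycle $A_{i,i+1}=1$, with $x_i=1$, $\theta_0=0$ and $0<\beta_0<1$. The means vanish by symmetry. By \eqref{eq:stat}, the correlations $\rho_k=\E y_iy_{i+k}$ satisfy $2\rho_k=(\rho_{k-1}+\rho_{k+1})\tanh\beta_0$, with $\rho_0=\rho_n=1$. Hence $\rho_1\to\tanh(\beta_0/2)$. By Lemma~\ref{lem:contract}(c), the logistic regression of $y_i$ on $(1,m_i)$ converges to $(0,\beta_0/2)$.
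\end{remark}

\begin{remark}[Necessity of a sign condition]
On a cycle, let $A_{i,i+1}=\frac12$, $A_{i,i-1}=-\frac12$ and $\theta=0$. Then $t_i=\frac12(y_{i+1}-y_{i-1})\tanh\beta$, so $\sum_iy_it_i=0$ identically. This is the balance equation for the uniform law. That law is therefore stationary for every $\beta$, and $\beta$ is not identifiable.
\end{remark}

\begin{remark}[Necessity of a bound on the columns]
Let individual $1$ follow nobody and have $x_1=0$. Let $A_{i1}=x_i=1$ for all $i>1$, and fix any $\beta>0$. Given the path of $y_1$, the other responses are i.i.d. Their mean is an increasing affine function of $W=\int_0^\infty e^{-s}y_1(-s)\,ds$, with coefficients continuous in $\theta$. Given $y_1(0)$, the variable $W$ has a density, because the time since the last flip does. So $\TV(\pi_{\theta,\beta},\pi_{0,\beta})\to0$ as $\theta\to0$, uniformly in $n$, and no estimator of $\theta$ is consistent.
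\end{remark}

A lower bound on $\norm A_F$ is needed already for symmetric matrices \cite{GM20,DDDGK21}.

\medskip\noindent\textbf{Example Instantiations of Theorem~\ref{thm:main}.}
\begin{itemize}
\item $A$ is $1/k$ times the adjacency matrix of a directed graph with $\Omega(n)$ edges and in- and out-degrees at most a constant $k$. Any subset of the edges may be reciprocated.
\item Each site of a torus follows its northern and eastern neighbors, with weights $\frac12$.
\end{itemize}

\subsection{Technical Overview}

Suppose that the data come from $q$ and that a wrong parameter $p$ also satisfies \eqref{eq:stat} under $\pi_q$. Put $\Delta_i=t_i^q-t_i^p$. Linear test functions give $\E_q\Delta_i=0$. The test function $y_iy_j$ gives
\[
\Cov(y_j,\Delta_i)+\Cov(y_i,\Delta_j)=0 .
\]
If $\beta_q>\beta_p$, then $\Delta_i$ changes sign once as a function of $m_i$, from negative to positive, so $\Cov(m_i,\Delta_i)>0$. If $\Delta_i$ were increasing, Lemma~\ref{lem:harris} would now give a contradiction. But a difference of two logistic curves decays in its tails, so it is not increasing. Lemma~\ref{lem:sign} bounds the negative covariance that this can cause. The decay is fastest when $y_i$ is nearly deterministic, and we compensate by weighting each individual by the inverse of its standard deviation.

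\subsection{The Estimating Equations}

Let $\omega=\sech^2(M+2)$. For $p,q\in\cP$ define
\[
w_i=\int_0^1\sech^2\big((1-s)u_i^p+su_i^q\big)\,ds,\qquad
\nu_i(p,q)=\frac{\E_q[w_im_i]}{\E_q[w_i]},\qquad
\sigma_i(q)=\sqrt{1-(\E_qy_i)^2}.
\]
Both $w_i$ and $\sigma_i^2$ lie in $[\omega,1]$, and $|\nu_i|\le1$. Our quadratic test function is
\[
F_q(\vec y)=\sum_{i,j}\frac{A_{ij}\,y_iy_j}{\sigma_i(q)},\qquad\text{so that}\qquad
\partial_kF_q=\frac{m_k}{\sigma_k(q)}+\sum_i\frac{A_{ik}\,y_i}{\sigma_i(q)},\qquad|\partial_kF_q|\le\frac2{\sqrt\omega}.
\]
The evidence that a rival $q$ offers against a candidate $p$ is the vector
\[
\vec S(p,q)=\Big(\sqrt n\,\Pi\vec r^p,\ \ \langle\nu(p,q),\vec r^p\rangle,\ \ \langle\partial F_q,\vec r^p\rangle\Big)\in\R^{n+2},
\]
which is a function of $\vec y$. By \eqref{eq:stat},
\begin{equation}\label{eq:unbiased}
\E_p\vec S(p,q)=0\qquad\text{for all }p,q\in\cP .
\end{equation}

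Pseudolikelihood cannot find $\beta$, but it supplies candidates. For $b\ge0$, let $\hat\theta(b)$ maximize over $\Theta$, to within an additive $1$, the concave function $\theta\mapsto\sum_i\big(y_iu_i^{(\theta,b)}-\log\cosh u_i^{(\theta,b)}\big)$. For $\theta\in\Theta$ and $\vec a=X(\hat\theta(b)-\theta)$, Taylor's theorem gives $-1\le\langle\vec a,\vec r^{(\theta,b)}\rangle-\frac12\sech^2(M+b)\norm{\vec a}_2^2$. Therefore
\begin{equation}\label{eq:profile}
\norm{X(\hat\theta(b)-\theta)}_2\le 2\cosh^2(M+b)\Big(\norm{\Pi\vec r^{(\theta,b)}}_2+1\Big).
\end{equation}
Our estimator is the minimum-distance choice
\begin{equation}\label{eq:est}
\hat p\in\arg\min_{p\in\cC}\max_{q\in\cC}\norm{\vec S(p,q)}_2,\qquad
\cC=\Big\{(\hat\theta(b),b):b\in[0,B]\cap\tfrac1n\mathbb Z\Big\}.
\end{equation}

\subsection{A Correlation Inequality for Differences of Logistic Curves}

\begin{lemma}\label{lem:sign}
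Let $m\in[-1,1]$ and $y\in\{\pm1\}$ be random variables such that $\Cov(y,\phi(m))\ge0$ for every nondecreasing $\phi$. Let $u_0,u_1$ be affine functions with slopes $0\le b_0<b_1\le1$, and suppose that $\E\tanh u_0(m)=\E\tanh u_1(m)=\tau$. Then $\Delta=\tanh u_1(m)-\tanh u_0(m)$ satisfies
\[
\Cov(y,\Delta)\ \ge\ -0.99\,\sqrt{\frac{\Var y}{1-\tau^2}}\ \Cov(m,\Delta).
\]
If $|u_0|,|u_1|\le M+2$ on $[-1,1]$, then also $\Cov(m,\Delta)\ge\omega(b_1-b_0)\Var m$.
\end{lemma}

\begin{proof}
Since $\E\Delta=0$, the two lines cross at some $m^*\in[-1,1]$. Put $u_s=(1-s)u_0+su_1$ and
\[
w(z)=\int_0^1\sech^2u_s(z)\,ds,\qquad G(z)=w(z)(z-m^*),\qquad H(z)=w(z)(z-m^*)^2 .
\]
Then $\Delta=(b_1-b_0)G(m)$ and $\Cov(m,\Delta)=(b_1-b_0)\E H(m)$, which gives the second claim.

\emph{Step 1: a pointwise bound.} Let $R=0.99/\sqrt{1-\tau^2}$. We show that
\begin{equation}\label{eq:pointwise}
G(z_1)-G(z_2)\le2R\sqrt{H(z_1)H(z_2)}\qquad\text{whenever }-1\le z_1\le z_2\le1 .
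\end{equation}
The left side is nonpositive if $z_1\le m^*\le z_2$ or $z_1=z_2$. Replacing $m$ by $-m$ and $u_s(z)$ by $-u_s(-z)$ preserves the slopes and $|\tau|$, so we may assume $m^*<z_1<z_2$. Put $v_k=z_k-m^*$ and $\varrho=\sqrt{w(z_2)/w(z_1)}$. If $\varrho\ge1$ the left side is again nonpositive, so let $\varrho<1$. The Cauchy--Schwarz inequality gives $1/v_2\le\varrho^2/v_1+(1-\varrho)^2/(v_2-v_1)$. Hence
\begin{equation}\label{eq:ratio}
\frac{G(z_1)-G(z_2)}{\sqrt{H(z_1)H(z_2)}}=\frac1\varrho\Big(\frac1{v_2}-\frac{\varrho^2}{v_1}\Big)\le\frac1\varrho\cdot\frac{(1-\varrho)^2}{z_2-z_1}.
\end{equation}

Let $\bar u=\operatorname{artanh}|\tau|$. The lines $u_0,u_1$ are nondecreasing and their hyperbolic tangents have mean $\tau$, so $u_s(-1)\le\bar u$ for all $s\in[0,1]$. Since the slopes lie in $[0,1]$,
\[
\frac{d}{dz}\log\cosh u_s(z)\le\tanh(\bar u+z+1)\in[0,1]\qquad\text{on }[-1,1].
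\]
Integrating over $[z_1,z_2]$ gives two bounds on $\ell=\log(1/\varrho)$:
\[
\ell\le z_2-z_1,\qquad e^\ell\le\frac{\cosh(\bar u+2)}{\cosh\bar u}=e^{-2}+(1+|\tau|)\sinh2 .
\]
The function $(1-e^{-\ell})^2/\ell$ is largest at the positive root $\ell_*$ of $e^\ell=1+2\ell$, and $\ell_*>5/4$ because $e^{5/4}<7/2$. Its value there is $4\ell_*/(1+2\ell_*)^2\le20/49$. Also $(1+|\tau|)\sqrt{1-\tau^2}\le3\sqrt3/4$, and $e^{-2}+\frac{3\sqrt3}4\sinh2=4.846\ldots$ So the right side of \eqref{eq:ratio} is at most
\[
\frac{20}{49}\cdot\frac{4.85}{\sqrt{1-\tau^2}}<\frac{1.98}{\sqrt{1-\tau^2}}=2R .
\]

\emph{Step 2: coupling.} Let $\alpha=\Pr[y=1]$, which we may take in $(0,1)$. By hypothesis, the law of $m$ given $y=1$ stochastically dominates its law given $y=-1$. Realize the two laws by variables $m^-\le m^+$. By \eqref{eq:pointwise} and the inequality of arithmetic and geometric means,
\begin{align*}
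-\Cov(y,G(m))&=2\alpha(1-\alpha)\,\E[G(m^-)-G(m^+)]\le4\alpha(1-\alpha)R\;\E\sqrt{H(m^-)H(m^+)}\\
&\le2\sqrt{\alpha(1-\alpha)}\,R\;\E\big[(1-\alpha)H(m^-)+\alpha H(m^+)\big]=R\sqrt{\Var y}\;\E H(m).\qedhere
\end{align*}
\end{proof}

\subsection{Global Identification}

\begin{lemma}\label{lem:sep}
For all $p,q\in\cP$ we have $\norm{\E_q\vec S(p,q)}_2\ge c\,n\dist(p,q)$.
\end{lemma}

\begin{proof}
All expectations are under $\pi_q$. Write $\Psi=\norm{\E\vec S(p,q)}_2$, $\vec a=X(\theta_q-\theta_p)$, $b=\beta_q-\beta_p$, and $\Delta_i=t_i^q-t_i^p=w_i(a_i+bm_i)$. Since $\vec r^p=\vec r^q+\Delta$, equation \eqref{eq:stat} gives
\[
\E\vec S(p,q)=\big(\sqrt n\,\Pi\,\E\Delta,\ \langle\nu,\E\Delta\rangle,\ \E\langle\partial F_q,\Delta\rangle\big).
\]

\emph{The linear equations.} Let $\vec e=\vec a+b\nu$. By the choice of $\nu$ we have $\E\Delta_i=e_i\,\E w_i$. As $\Pi\vec a=\vec a$,
\begin{equation}\label{eq:lin}
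\omega\norm{\vec e}_2^2\le\langle\vec e,\E\Delta\rangle=\langle\vec a,\Pi\,\E\Delta\rangle+b\langle\nu,\E\Delta\rangle\le\Psi\dist(p,q).
\end{equation}

\emph{The quadratic equation.} We show that
\begin{equation}\label{eq:quad}
n|b|\le C\big(\Psi+\sqrt n\norm{\vec e}_2\big).
\end{equation}
Assume $b\ne0$. By the intermediate value theorem there is $\tilde a_k\in[-|b|,|b|]$ such that
\[
\tilde\Delta_k=\tanh u_k^q-\tanh(u_k^q-\tilde a_k-bm_k)
\]
has mean zero. Replacing $\tilde a_k$ by $a_k$ gives $\Delta_k$. Between these two values the argument of the second tangent stays in $[-M-2,M+2]$, so the derivative lies in $[\omega,1]$. Consequently
\begin{equation}\label{eq:recenter}
|\Delta_k-\tilde\Delta_k|\le|a_k-\tilde a_k|\le|\E\Delta_k|/\omega\le|e_k|/\omega .
\end{equation}

The two lines in $\tilde\Delta_k$ have slopes $\beta_q,\beta_p\in[0,1]$, and both tangents have mean $\E y_k$. By Lemma~\ref{lem:harris}, we can apply Lemma~\ref{lem:sign} with $m=m_k$, any $y=y_i$, and $1-\tau^2=\sigma_k^2$. Let $V_k=\sgn(b)\Cov(m_k,\tilde\Delta_k)\ge0$. The bound on the column sums gives
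\[
\sgn(b)\,\E[\tilde\Delta_k\,\partial_kF_q]
=\frac{V_k}{\sigma_k}+\sum_i\frac{A_{ik}}{\sigma_i}\,\sgn(b)\Cov(y_i,\tilde\Delta_k)
\ge\frac{V_k}{\sigma_k}\Big(1-0.99\sum_iA_{ik}\Big)\ge\frac{V_k}{100}.
\]
The responses are nonnegatively correlated, so $V_k\ge\omega|b|\Var m_k\ge\omega^2|b|\sum_jA_{kj}^2$. Summing over $k$ and using \eqref{eq:recenter}, we find $\Psi\ge\omega^2|b|\kappa n/100-2\omega^{-3/2}\norm{\vec e}_1$. This proves \eqref{eq:quad}.

Finally, $\norm{\vec a}_2\le\norm{\vec e}_2+|b|\sqrt n$. Together with \eqref{eq:lin} and \eqref{eq:quad} this gives
\[
n\dist(p,q)\le C\Big(\Psi+\sqrt{\Psi\cdot n\dist(p,q)}\Big),
\]
and the lemma follows.
\end{proof}

\subsection{Uniform Concentration}

Put $\varepsilon=\sqrt{(d+\log(1/\delta))/n}$.

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item[(a)] For every $\vec y$ and all $p,q,p',q'\in\cP$,
\[
\norm{\vec S(p,q)-\vec S(p',q')}_2\le Cn\big(\dist(p,p')+\dist(q,q')\big).
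\]
\item[(b)] With $\pi_{p_0}$-probability at least $1-\delta/2$,
\[
\sup_{p,q\in\cP}\norm{\vec S(p,q)-\E_{p_0}\vec S(p,q)}_2\le Cn\varepsilon .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta=\eta(p,p')+\eta(q,q')$. Let $f_i$ be one of $y_i$, $w_i$, $w_im_i$. The last two are $C$-Lipschitz functions of $m_i$. Hence $\norm{\osc f_i}_1\le C$ by the row bound, and $\norm{\osc(\sum_i\pm f_i)}_\infty\le C$ for all choices of signs by the column bound. Lemma~\ref{lem:contract}(b) shows that the vector $(\E_qf_i-\E_{q'}f_i)_i$ has $\ell_s$ norm at most $C\norm\eta_s$, for $s=1$ and $s=\infty$. Changing the parameters inside $w_i$ changes it by at most $C\eta_i$. Since $w_i$ and $\sigma_i$ are bounded below,
\begin{equation}\label{eq:instr}
\norm{\sigma(q)-\sigma(q')}_s+\norm{\nu(p,q)-\nu(p',q')}_s\le C\norm\eta_s,\qquad s\in\{1,\infty\}.
\end{equation}
Part (a) follows from the case $s=1$, from $|r_i^p-r_i^{p'}|\le\eta_i$, and from the bound $\norm{\partial F_q-\partial F_{q'}}_1\le C\norm{\sigma(q)-\sigma(q')}_1$.

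For (b), note that $\cP$ has diameter at most $2M+1$ in the norm $\norm{X\theta}_\infty+|\beta|$ on $\R^{d+1}$. The distance between $p$ and $p'$ in this norm is $\norm{\eta(p,p')}_\infty$. Each of the last two coordinates of $\vec S$ has the form $\sum_ir_i^p\psi_i$, with $\psi_i=\nu_i$ or $\psi_i=\partial_iF_q$. Both factors are bounded by $C$ and have $\osc_j$ at most $C(\mathbf 1_{i=j}+A_{ij}+A_{ji})$. Their increments between $(p,q)$ and $(p',q')$ obey the same two bounds multiplied by $\norm\eta_\infty$, by \eqref{eq:instr} and the boundedness of $\tanh''$. By the product rule, such a coordinate has $\norm{\osc}_2\le C\sqrt n$, and its increments have $\norm{\osc}_2\le C\sqrt n\norm\eta_\infty$. Lemmas~\ref{lem:contract}(c) and~\ref{lem:dudley} bound its deviation by $Cn\varepsilon$, uniformly in $(p,q)$.

The deviation of the first block of $\vec S$ is $\sqrt n\sup_{\vec v}\langle\vec v,\vec r^p-\E_{p_0}\vec r^p\rangle$, where $\vec v$ ranges over unit vectors in the column space of $X$. We have $\osc\langle\vec v,\vec r^p\rangle\le(I+A^\top)|\vec v|$ entrywise, and similarly
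\[
\norm{\osc\big(\langle\vec v,\vec r^p\rangle-\langle\vec v',\vec r^{p'}\rangle\big)}_2\le C\big(\norm{\vec v-\vec v'}_2+\norm{\eta(p,p')}_\infty\big).
\]
The same two lemmas apply, now in dimension $2d+1$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:alg} shows that, with probability at least $1-\delta/2$, the algorithm minimizes the objective in \eqref{eq:est} to within an additive $C\le Cn\varepsilon$. It also bounds the running time. We work on the intersection of this event with the event of Lemma~\ref{lem:conc}(b).

By \eqref{eq:unbiased}, $\norm{\vec S(p_0,q)}_2\le Cn\varepsilon$ for every $q\in\cP$. In particular $\norm{\Pi\vec r^{p_0}}_2\le C\sqrt n\,\varepsilon$. Take a grid point $b$ with $|b-\beta_0|\le1/n$. Then $\|\vec r^{(\theta_0,b)}-\vec r^{p_0}\|_2\le1$, so by \eqref{eq:profile} the candidate $p_1=(\hat\theta(b),b)$ satisfies $\dist(p_1,p_0)\le C\varepsilon$.

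Lemma~\ref{lem:conc}(a) now gives $\max_{q\in\cC}\norm{\vec S(p_1,q)}_2\le Cn\varepsilon$. By the choice of $\hat p$ it follows that $\norm{\vec S(\hat p,p_1)}_2\le Cn\varepsilon$. A second use of Lemma~\ref{lem:conc}(a) gives $\norm{\vec S(\hat p,p_0)}_2\le Cn\varepsilon$. By Lemma~\ref{lem:conc}(b), the function $p\mapsto\norm{\E_{p_0}\vec S(p,p_0)}_2$ is then at most $Cn\varepsilon$ at $p=\hat p$. Lemma~\ref{lem:sep} yields $\dist(\hat p,p_0)\le C\varepsilon$.
\end{proof}

\section{Logistic Regression above the Threshold}\label{sec:above}

\subsection{Our Results}

\begin{theorem}[Failure of the parametric rate for $\beta>1$]\label{thm:lower}
Fix $\beta>1$. There is $c>0$ such that the following holds for all large $n$. There are an admissible $A$ with $\norm A_F^2\ge n/2$, scalar covariates $x_i\in[0,1]$ with $\sum_ix_i^2\ge cn$, and a number $\theta_n\in[n^{-1/6}/\log^3n,\,1]$, such that
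\[
\TV(\pi_{0,\beta},\pi_{\theta_n,\beta})\le\tfrac1{10}.
\]
Consequently every estimator errs by at least $\theta_n/2$, with probability at least $0.45$, under one of these two laws.
\end{theorem}

For symmetric $A$ and such covariates, the error is $O(1/\sqrt n)$ at every fixed $\beta$ \cite{DDP19}.

\begin{theorem}[Consistency at every temperature]\label{thm:all}
Fix $\beta\ge0$, $d$, $M$ and $\lambda>0$, and let $A$ be admissible. Suppose that $X$ has entries in $[-1,1]$, that its first column is all ones, and that $X^\top X\succeq\lambda nI$. If $\theta_s=\theta_0+(s,0,\dots,0)$ lies in $\Theta$ for all $s\in[0,1]$, then
\[
\int_0^1\E_{\theta_s,\beta}\norm{\hat\theta(\beta)-\theta_s}_2\,ds\le\frac C{\log n}.
\]
\end{theorem}

We prove Theorem~\ref{thm:lower} in three steps. We first describe the network. We then show that its stationary laws are smooth. Finally we couple them to within a distance at which smoothness takes over. Passing from a coupling to total variation by way of smoothness is a standard device; see, for example, \cite{RR15}.

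\subsection{An Amplifying Network}

Let $g=\beta^{1/2}>1$ and $c_0=(1-\beta^{-1/4})/4$. Let $K$ be the largest integer with $\beta^{5K/8}\le n^{1/3}/\log n$, so that $K=\Theta(\log n)$. Take disjoint groups $V_0,\dots,V_K$ of sizes $N_k=\lceil c_0n\beta^{(k-K)/4}\rceil$. For large $n$ they hold at most $n/2$ individuals in total, $N_0\ge c\,n^{13/15}$, and $1\le N_k/N_{k-1}\le g$. Moreover
\begin{equation}\label{eq:alpha}
\alpha:=\frac{g^K}{\sqrt{N_0}}=\Theta\Big(\frac{n^{-1/6}}{\log n}\Big).
\end{equation}
Set $A_{ij}=1/(gN_{k-1})$ for $i\in V_k$ and $j\in V_{k-1}$, where $1\le k\le K$. Join the remaining individuals in a directed cycle with weights $1$ and covariates $0$. Then $A$ is admissible and $\norm A_F^2\ge n/2$. The cycle is independent of the groups and its law does not involve $\theta$, so we ignore it from now on.

Let $Z_k$ be the number of responses equal to $+1$ in $V_k$. Let $z_k=2Z_k/N_k-1$ and $z_{-1}=0$. The covariate will be a constant $x^{(k)}$ on $V_k$. A member of $V_k$ is then redrawn with mean $\tanh(\theta x^{(k)}+gz_{k-1})$. The vector $\vec Z$ is a Markov chain, and the stationary law of $\vec y$ given $\vec Z$ is uniform. It therefore suffices to compare the stationary laws $Q_\theta$ of $\vec Z$.

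In stationarity, given the paths of $V_0,\dots,V_{k-1}$, the responses in $V_k$ at time $t$ are i.i.d.\ with mean
\begin{equation}\label{eq:iid}
\int_0^\infty e^{-s}\tanh\big(\theta x^{(k)}+gz_{k-1}(t-s)\big)\,ds .
\end{equation}
For $\theta=0$, the inequalities of Hoeffding and Minkowski give $\norm{z_k}_{L^6}\le C/\sqrt{N_k}+g\norm{z_{k-1}}_{L^6}$. Since $g>1$,
\begin{equation}\label{eq:six}
\norm{z_k}_{L^6}\le C\alpha\qquad\text{for all }k,\text{ under }Q_0 .
\end{equation}

\paragraph{The Covariate:} Define the linearized dynamics by $(J\vec z)_k=-z_k+gz_{k-1}$. Its exponential has entries $(e^{sJ})_{kl}=g^{k-l}\rho_{k-l}(s)$ for $k\ge l$ and zero otherwise, where $\rho_j(s)=e^{-s}s^j/j!$. Let $\xi=\xi_0/\sqrt{N_0}$, with a small constant $\xi_0\le1$ to be chosen, and let $\vec e_k$ denote the $k$-th coordinate vector. Define
\[
\zeta=\xi\int_{K+1}^{K+2}e^{sJ}\vec e_0\,ds,\qquad \vec h=-J\zeta,\qquad\text{so that}\qquad
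h_k=\xi g^k\int_{K+1}^{K+2}\rho_k(s)\,\frac{s-k}s\,ds .
\]
Thus $\zeta$ is the linear response to a pulse applied to $V_0$ about $K$ time units earlier. It is also the linear response to the permanent field $\vec h$.

For $s\in[K+1,K+2]$ and $k\le K$ we have $\rho_k(s)\le\rho_K(s)$ and $s-k\le(K-k+1)(s-K)$. Stirling's formula gives $\rho_K(s)\ge c/\sqrt K$. Hence
\[
0<h_{K-j}\le(j+1)g^{-j}h_K\le Ch_K,\qquad h_K\ge c\,\xi_0\alpha K^{-3/2},\qquad h_k\le\zeta_k\le\xi g^k\le\alpha .
\]
Set $\theta_n=\max_kh_k$ and $x^{(k)}=h_k/\theta_n$. Then $x^{(K)}\ge c$, so $\sum_ix_i^2\ge cn$. By \eqref{eq:alpha}, $\theta_n$ lies in the required range for large $n$.

\subsection{Smoothness of the Stationary Law}

The next lemma is a discrete form of a classical identity for diffusions, which expresses the Fisher information of the stationary density through the divergence of the drift. We regard $Q_\theta$ as a law on $\mathbb Z^{K+1}$.

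\begin{lemma}\label{lem:smooth}
If $\theta\in[0,1]$ and $\vec Z\sim Q_\theta$, then $\TV(\vec Z,\vec Z+\vec e_k)\le C\sqrt{K/N_k}$ for each $k$.
\end{lemma}

\begin{proof}
Write $Q=Q_\theta$, and let $\Lambda(\vec Z,\vec Z')$ be the jump rates. The count $Z_k$ rises at rate $(N_k-Z_k)\chi_k$ and falls at rate $Z_k(1-\chi_k)$. Here $\chi_k\in[c,1-c]$ depends only on $Z_{k-1}$. Stationarity, applied to the function $\log Q$, says
\[
\sum_{\vec Z,\vec Z'}Q(\vec Z)\Lambda(\vec Z,\vec Z')\log\frac{Q(\vec Z')}{Q(\vec Z)}=0 .
\]
Since $\log v\le2(\sqrt v-1)=(v-1)-(\sqrt v-1)^2$, it follows that
\[
\sum_{\vec Z,\vec Z'}\Lambda(\vec Z,\vec Z')\Big(\sqrt{Q(\vec Z')}-\sqrt{Q(\vec Z)}\Big)^2\le\sum_{\vec Z}Q(\vec Z)\sum_{\vec Z'}\big(\Lambda(\vec Z',\vec Z)-\Lambda(\vec Z,\vec Z')\big).
\]
In direction $k$, the rates into $\vec Z$ total at most $(N_k-Z_k+1)\chi_k+(Z_k+1)(1-\chi_k)$. This exceeds the rates out of $\vec Z$ by exactly $1$. So the right side is at most $K+1$.

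On the left, the two rates across an edge $\{\vec Z,\vec Z+\vec e_k\}$ total at least $cN_k$. By \eqref{eq:iid}, the event $Z_k\in\{0,N_k\}$ has probability at most $2e^{-cN_k}$. Therefore
\[
\sum_{\vec Z\in\mathbb Z^{K+1}}\Big(\sqrt{Q(\vec Z+\vec e_k)}-\sqrt{Q(\vec Z)}\Big)^2\le\frac{CK}{N_k},
\]
and the total variation distance is at most the square root of this sum.
\end{proof}

\subsection{Hiding the Coefficient behind a Wave}

\begin{lemma}\label{lem:couple}
There are random vectors $\vec Z,\tilde{\vec Z}$ on one probability space such that
\[
\vec Z\sim Q_0,\qquad \TV(\tilde{\vec Z},Q_{\theta_n})\le C\xi_0+o(1),\qquad \E|\tilde Z_k-Z_k|\le C\sqrt{\alpha N_k}\quad\text{for all }k .
\]
The constant $C$ does not depend on $\xi_0$.
\end{lemma}

\begin{proof}
Let $T=\log^2n$. Since $(gT)^j/j!\le(2g)^K(T/2)^j/j!$ for $j\le K$, for large $n$
\begin{equation}\label{eq:forget}
\text{every row sum of }e^{TJ}\text{ is at most }(2g)^Ke^{-T/2}\le n^{-2}.
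\end{equation}

\emph{A displacement that returns to zero.} Let $\varphi(t)=\xi$ if $T-t\in[K+1,K+2]$, and $\varphi(t)=0$ otherwise. Let $\vec D$ solve $\vec D'=J\vec D+\vec h-\varphi\,\vec e_0$ with $\vec D(0)=0$. Explicitly,
\[
\vec D(t)=\zeta-e^{tJ}\zeta-\int_0^t\varphi(s)\,e^{(t-s)J}\vec e_0\,ds .
\]
Each of the three terms has $k$-th entry in $[0,\xi g^k]$, so $|D_k(t)|\le2\xi g^k$. At $t=T$ the first and third terms cancel, so $|D_k(T)|\le n^{-2}$ by \eqref{eq:forget}. With $D_{-1}=0$, put
\[
v_k(t)=D_k'(t)+D_k(t)=h_k+gD_{k-1}(t)-\varphi(t)\mathbf 1_{k=0}.
\]
Then $|v_k|\le4\alpha$.

\emph{The coupling.} Let $\vec y(t)$, $t\in[0,T]$, be the stationary dynamics with $\theta=0$. When the clock of $i\in V_k$ rings, we draw $U$ uniformly from $[-1,1]$ and set $y_i=1$ exactly when $U\le\tanh(gz_{k-1})$. Define a second process with $\tilde{\vec y}(0)=\vec y(0)$. It uses the same clocks and the same $U$, and sets $\tilde y_i=1$ exactly when
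\[
U\le\tanh(gz_{k-1})+v_k(t).
\]
Here $z_{k-1}$ is computed from the \emph{first} process. For large $n$ the threshold lies in $[-1,1]$. Let $\vec Z,\tilde{\vec Z}$ be the counts of the two processes at time $T$.

Whatever the past, an update at time $t$ leaves $\tilde y_i-y_i$ equal to $2\sgn v_k(t)$ with probability $|v_k(t)|/2$, and equal to $0$ otherwise. Hence at any fixed time the differences $\tilde y_i(t)-y_i(t)$, $i\in V_k$, are i.i.d. Their mean is $\int_0^te^{-(t-s)}v_k(s)\,ds=D_k(t)$, and their second moment is at most $8\alpha$. Thus
\begin{equation}\label{eq:track}
\E\big(\tilde z_k(t)-z_k(t)-D_k(t)\big)^2\le8\alpha/N_k .
\end{equation}
At $t=T$ this proves the bound on $\E|\tilde Z_k-Z_k|$. By Hoeffding's inequality, \eqref{eq:six} and $N_k^{-1/2}\le\alpha$, we also have $\norm{\tilde z_k(t)}_{L^6}\le C\alpha$.

\emph{The second process nearly follows the dynamics at $\theta_n$.} That dynamics would redraw $\tilde y_i$ with mean $\tanh(h_k+g\tilde z_{k-1})$, which is bounded away from $\pm1$. Since $|\tanh a-a|\le|a|^3$, the mean that we use differs from it by
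\[
\mathrm{err}_k=-\varphi\mathbf 1_{k=0}-g\,(\tilde z_{k-1}-z_{k-1}-D_{k-1})+O\big(|z_{k-1}|^3+|\tilde z_{k-1}|^3+\alpha^3\big).
\]
The relative entropy of one update is therefore at most $C\,\mathrm{err}_k^2$. Compare the path of $\tilde{\vec y}$ with that of the $\theta_n$-dynamics started from the same initial law. Condition on the clocks and apply the chain rule. By convexity, conditioning each update also on the past of $\vec y$ can only increase its expected relative entropy. So the relative entropy of the paths is at most
\[
C\sum_{k=0}^KN_k\int_0^T\E\,\mathrm{err}_k(t)^2\,dt\le C\big(N_0\xi^2+KT\alpha+Tn\alpha^6\big)=C\xi_0^2+o(1),
\]
by \eqref{eq:track}, the sixth moment bounds, and \eqref{eq:alpha}.

It remains to see that the $\theta_n$-dynamics has mixed by time $T$. Run two copies with the same clocks and uniform variables, one of them stationary. The expected fractions $\vec f(t)$ of disagreeing responses in the groups satisfy $\vec f'\le J\vec f$ entrywise. Since $e^{tJ}$ is nonnegative, \eqref{eq:forget} shows that the copies agree at time $T$ with probability at least $1-1/n$. Pinsker's inequality finishes the proof.
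\end{proof}

\subsection{Completing the Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\vec Z,\tilde{\vec Z}$ from Lemma~\ref{lem:couple}, and let $\vec Z'\sim Q_{\theta_n}$. Let $\vec W$ be independent of these, with independent coordinates $W_k$ uniform on $\{0,\dots,R_k-1\}$, where $R_k=\lceil\alpha^{1/4}\sqrt{N_k}\rceil$. Lemma~\ref{lem:smooth} and the triangle inequality give
\[
\TV(\vec Z,\vec Z+\vec W)+\TV(\vec Z',\vec Z'+\vec W)\le CK^{3/2}\alpha^{1/4}=o(1).
\]
Shifting $W_k$ by $j$ changes its law by at most $|j|/R_k$ in total variation. Hence
\[
\TV(\vec Z+\vec W,\tilde{\vec Z}+\vec W)\le\sum_k\frac{\E|\tilde Z_k-Z_k|}{R_k}\le CK\alpha^{1/4}=o(1).
\]
Finally $\TV(\tilde{\vec Z}+\vec W,\vec Z'+\vec W)\le C\xi_0+o(1)$. Adding these bounds gives $\TV(Q_0,Q_{\theta_n})\le C\xi_0+o(1)$. This is at most $1/10$ for a small enough $\xi_0$ and all large $n$.
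\end{proof}

\subsection{Consistency without Mixing}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $L_s$ and $\E_s$ for the generator and the expectation at $(\theta_s,\beta)$. Let $f(\vec y)=\sum_ia_iy_i$ with $|a_i|\le1$. We show that
\begin{equation}\label{eq:velocity}
\int_0^1\E_s|L_sf|\,ds\le\frac{Cn}{\log n}.
\end{equation}
When $\vec a$ is a column of $X$, $-L_sf$ is the corresponding entry of $X^\top\vec r$, where $\vec r=\vec r^{(\theta_s,\beta)}$. Since $\norm{\Pi\vec r}_2\le\|X^\top\vec r\|_2/\sqrt{\lambda n}$, the theorem then follows from \eqref{eq:profile}.

Let $\Sigma(\vec y)=\sum_iy_i$ and $I_s(t)=\E_s\sum_j\partial_je^{tL_s}\Sigma$. The functions $\Sigma\pm f$ are increasing. By Lemma~\ref{lem:harris}, $|\partial_je^{tL_s}f|\le\partial_je^{tL_s}\Sigma$ pointwise, and so
\begin{equation}\label{eq:infl}
\E_s|e^{tL_s}L_sf|=\E_s|L_se^{tL_s}f|\le2I_s(t).
\end{equation}
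The chain is finite and irreducible, so we may differentiate $\pi_sL_s=0$ in $s$. The derivative of $L_s$ is $\sum_j\sech^2(u_j)\partial_j$. This gives
\[
\frac d{ds}\E_s\Sigma=\int_0^\infty\E_s\sum_j\sech^2(u_j)\,\partial_je^{tL_s}\Sigma\;dt\ \ge\ \sech^2(M+\beta)\int_0^\infty I_s(t)\,dt .
\]
Since $|\Sigma|\le n$, we conclude that
\begin{equation}\label{eq:budget}
\int_0^1\!\!\int_0^\infty I_s(t)\,dt\,ds\le2n\cosh^2(M+\beta).
\end{equation}

Next, $\norm{\osc(L_sf)}_\infty\le1+\beta$. Along the stationary process, $v\mapsto(e^{(t-v)L_s}L_sf)(\vec y(v))$ is a martingale on $[0,t]$. It jumps at rate at most $n$. By the first claim of Lemma~\ref{lem:contract}, its jumps have size at most $2(1+\beta)e^{\beta t}$. Its two endpoints thus differ by at most $C\sqrt{nt}\,e^{\beta t}$ in $L^2$. With \eqref{eq:infl},
\[
\E_s|L_sf|\le C\sqrt{nt}\,e^{\beta t}+2I_s(t)\qquad\text{for every }t\ge0 .
\]
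Average over $t\in[0,T]$ with $T=\log n/(4\beta+4)$, and integrate over $s$. By \eqref{eq:budget} the result is at most $Cn^{3/4}\sqrt{\log n}+Cn/T$, which proves \eqref{eq:velocity}.
\end{proof}

\section{The Algorithm and Its Running Time}\label{sec:alg}

We return to the setting of Theorem~\ref{thm:main}. The quantities $\sigma_i(q)$ and $\nu_i(p,q)$ have no closed form, so we obtain them by simulation.

\medskip
\begin{algorithm}[H]
\caption{Regression from One Snapshot}\label{alg}
\KwData{Sample $\vec y$, matrices $A$ and $X$, bounds $M$ and $B$, confidence parameter $\delta$}
\KwResult{An estimate of $(\theta,\beta)$}
Compute $\hat\theta(b)$ for each $b\in[0,B]\cap\frac1n\mathbb Z$, and form the list $\cC$\;
\For{$q\in\cC$}{
 Make $\lceil Cn^2\log(2n/\delta)\rceil$ independent runs of $P_q$, each of $\lceil Cn\log(2n)\rceil$ steps\;
 From their final states, estimate $\E_qy_i$, $\E_qw_i$ and $\E_q[w_im_i]$ for all $i$ and all $p\in\cC$\;
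 Form $\sigma(q)$ and $\nu(p,q)$, after clipping the estimates of $\sigma_i^2$ to $[\omega,1]$\;
}
\Return{a candidate $p\in\cC$ that minimizes $\max_{q\in\cC}\norm{\vec S(p,q)}_2$ at the observed $\vec y$}
\end{algorithm}
\medskip

The first line solves at most $n$ concave maximization problems over the polytope $\Theta$, each to additive accuracy $1$. This takes polynomial time. The only exhaustive search is over the scalar $b$, so the running time is polynomial in $d$ as well.

Condition on $\vec y$, which fixes $\cC$. Each of the $O(n^3)$ functions whose mean we estimate is bounded by $1$ and has $\norm{\osc}_1\le C$. By Lemma~\ref{lem:contract}(a), each estimate has bias at most $1/n$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all the estimates are accurate to $2/n$. Every $\sigma_i$ and $\nu_i$ is then accurate to $C/n$, and every $\vec S(p,q)$ is accurate to $C$. This is the guarantee used in the proof of Theorem~\ref{thm:main}.

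\begin{thebibliography}{99}\small
\bibitem{Bad00} A.~Baddeley. Time-invariance estimating equations. \emph{Bernoulli} 6, 2000.
\bibitem{BM18} B.~B.~Bhattacharya and S.~Mukherjee. Inference in Ising models. \emph{Bernoulli} 24, 2018.
\bibitem{Blume} L.~Blume. The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior} 5, 1993.
\bibitem{BDF09} Y.~Bramoull\'e, H.~Djebbari and B.~Fortin. Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 2009.
\bibitem{Cha07} S.~Chatterjee. Estimation in spin glasses: a first step. \emph{Annals of Statistics} 35, 2007.
\bibitem{CCR21} J.-R.~Chazottes, P.~Collet and F.~Redig. Evolution of concentration under lattice spin-flip dynamics. \emph{Journal of Statistical Physics} 184, 2021.
\bibitem{DDDGK21} Y.~Dagan, C.~Daskalakis, N.~Dikkala, S.~Goel and A.~V.~Kandiros. Statistical estimation from dependent data. \emph{ICML}, 2021. arXiv:2107.09773.
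\bibitem{DDP19} C.~Daskalakis, N.~Dikkala and I.~Panageas. Regression from dependent observations. \emph{STOC}, 2019. arXiv:1905.03353.
\bibitem{DDP20} C.~Daskalakis, N.~Dikkala and I.~Panageas. Logistic regression with peer-group effects via inference in higher-order Ising models. \emph{AISTATS}, 2020. arXiv:2003.08259.
\bibitem{Dei85} R.~J.~Deissler. Noise-sustained structure, intermittency, and the Ginzburg--Landau equation. \emph{Journal of Statistical Physics} 40, 1985.
\bibitem{DNB16} S.~L.~Dettmer, H.~C.~Nguyen and J.~Berg. Network inference in the nonequilibrium steady state. \emph{Physical Review E} 94, 2016.
\bibitem{GM20} P.~Ghosal and S.~Mukherjee. Joint estimation of parameters in Ising model. \emph{Annals of Statistics} 48, 2020.
\bibitem{HS95} L.~P.~Hansen and J.~A.~Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 1995.
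\bibitem{Har77} T.~E.~Harris. A correlation inequality for Markov processes in partially ordered state spaces. \emph{Annals of Probability} 5, 1977.
\bibitem{HCMRK} D.~Heckerman, D.~M.~Chickering, C.~Meek, R.~Rounthwaite and C.~Kadie. Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research} 1, 2000.
\bibitem{Hir85} M.~W.~Hirsch. Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. \emph{SIAM Journal on Mathematical Analysis} 16, 1985.
\bibitem{Leung} M.~P.~Leung. Inference in models of discrete choice with social interactions using network data. arXiv:1911.07106, 2019.
\bibitem{Lig85} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{MB26} J.~Miles and S.~Bhattacharya. Inference in high-dimensional logistic regression under tensor network dependence. arXiv:2603.20082, 2026.
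\bibitem{MNHBM} S.~Mukherjee, Z.~Niu, S.~Halder, B.~B.~Bhattacharya and G.~Michailidis. High dimensional logistic regression under network dependence. arXiv:2110.03200, 2021.
\bibitem{RR15} A.~R\"ollin and N.~Ross. Local limit theorems via Landau--Kolmogorov inequalities. \emph{Bernoulli} 21, 2015.
\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
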